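# The number of scenarios in sequential multiplier rules under matrix uncertainty

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A sequential Lagrange multiplier rule for a robust convex program with a cone constraint in $\mathbb R^m$ generally needs several scenarios. We study how many, when the constraint is affine in the uncertain parameter, the parameter ranges over a norm ball, and scenarios may be taken from this ball enlarged by a factor $\kappa>1$. For a box, $\ell_1$ sparsification gives a number linear in $m$. We prove that the operator norm ball, with matrices of unrestricted order, behaves differently. For the second-order cone, $8m^2$ scenarios suffice at $\kappa=1+\sqrt3$, but for every $t$ there is a $\kappa>1$ at which at least $c_tm^t$ are needed. For suitable polyhedral cones, at least $c(\kappa)m^{1+1/(2\kappa^2)}$ are needed, however large $\kappa$ is. The same constructions show that Talagrand's embedding theorem for subspaces of $L_1$ has no operator space version at any fixed distortion.

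*2020 Mathematics Subject Classification.* 90C17, 90C25, 90C46, 46B07, 46L07.

*Key words and phrases.* Robust convex optimization, sequential optimality conditions, norm-bounded uncertainty, sparsification, trace norm, operator space.

## 1. Introduction

Robust optimization replaces an uncertain constraint by the requirement that it hold in every scenario [4]. The resulting program has infinitely many constraints, and a basic question of its duality theory is how few of them are needed to prove optimality. Consider the uncertain problem

$$\text{(UP)}\qquad \inf\{f(x,u): x\in C,\ g(x,v)\in-K\},$$

where $K\subseteq\mathbb R^m$ is a closed convex cone, $u\in\mathcal U$, and $v$ lies in the closed unit ball $\mathbb B$ of a Banach space $Z$. We assume that the data are convex in $x$, concave in $u$ and affine in $v$. The robust counterpart is

$$\text{(RP)}\qquad \inf\Big\{\sup_{u\in\mathcal U}f(x,u): x\in C,\ g(x,v)\in-K\ \ \forall v\in\mathbb B\Big\}.$$

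For scalar constraints with separate uncertainty sets, one scenario is enough under a regularity condition. This is the principle "primal worst equals dual best" [3, 11]. Sequential conditions dispense with regularity conditions [5, 10, 22], and Sisarat, Wangkeeree and Lee [20] extended them to robust programs with noncompact uncertainty sets in Banach spaces. Their abstract theorem is our starting point. Their application to cone constraints uses one scenario at each step, and Example 3.1 shows that this is not always possible.

Arguments of Helly type bound the number of scenarios in terms of the number of decision variables or of uncertain parameters; see [23]. Both numbers may be infinite in the setting of [20]. We look for bounds in terms of $m$ alone. As is customary for approximate robust counterparts [4], we allow $\mathbb B$ to be enlarged by a factor $\kappa$. Let $s_{\rm box}(K,\kappa)$ and $s_{\rm mat}(K,\kappa)$ be the least numbers of scenarios that always suffice for interval uncertainty and for norm-bounded matrix uncertainty of unrestricted order (Definition 2.1).

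The box is governed by the embedding of subspaces of $L_1$ into $\ell_1^N$. This problem was studied by Schechtman [19], Bourgain, Lindenstrauss and Milman [6], and Talagrand [21]. The linear bound of Reis and Rothvoss [18] readily gives $s_{\rm box}(K,1+\varepsilon)=O(m/\varepsilon^2)$ for every $K$ and $0<\varepsilon\le1$. Our aim is to find out whether anything similar holds for matrices. Put

$$\gamma(\kappa):=\max\Big\{1+\frac1{2\kappa^2},\ \Big\lfloor\frac1{4\sqrt{\kappa-1}}\Big\rfloor-1\Big\},\qquad\kappa>1. \tag{1.1}$$

Thus $\gamma(\kappa)>1$ for every $\kappa$, and $\gamma(\kappa)\to\infty$ as $\kappa\downarrow1$. We prove the following.

1. For the second-order cone $\mathbb L^m$ we have $s_{\rm mat}(\mathbb L^m,1+\sqrt3)\le8m^2$ (Theorem 3.2). For small $\varepsilon$, however, $s_{\rm mat}(\mathbb L^m,1+\varepsilon)$ grows at least like $m^t$, with $t$ of order $(\varepsilon\ln(1/\varepsilon))^{-1/2}$ (Theorem 4.2).

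2. For every $\kappa>1$ and $m$, some polyhedral cone $K\subseteq\mathbb R^m$ satisfies $s_{\rm mat}(K,\kappa)\ge c(\kappa)m^{\gamma(\kappa)}$ (Theorem 4.1).

3. For every $\kappa>1$ and $m$, some subspace of $\ell_1$ of dimension at most $m$ has no complete $\kappa$-embedding into $\ell_1^N$ unless $N\ge c(\kappa)m^{\gamma(\kappa)}$ (Theorem 5.1).

The closest earlier results known to us concern the trace norm. Junge, Oikhberg and Palazuelos [12] use a vector-valued form of Schechtman's sampling method, with a sample size that depends on the order of the matrices. Naor, Pisier and Schechtman [14] and Regev and Vidick [17] obtain obstructions to dimension reduction in the trace class. Anticommuting matrices are used to shape trace norms in [7, 17]. Our constructions also borrow the number-on-the-forehead arrangement of [8], the commutator programs of Barrington [2], and the Feynman–Kitaev clock [13].

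Sect. 2 fixes the notation and the tools. Sect. 3 relates multiplier rules to trace norms and proves the upper bounds. Sect. 4 contains the lower bounds, and Sect. 5 applies them to embeddings.

## 2. Preliminaries

We write $[b]=\{1,\dots,b\}$, and $\mathbb E$ for the uniform average over a finite set. The usual norms of a vector are $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$. For a square matrix $M$, $\tau(M)$ is the trace divided by the order, and $\|M\|$ is the operator norm. We set $|M|=(M^*M)^{1/2}$ and $\|M\|_p=\tau(|M|^p)^{1/p}$. Then $\|M\|_1\le\|M\|_2$, and $\|M\|_1$ is determined by the moments $\tau((M^*M)^k)$, $k\in\mathbb N$. The second-order cone $\mathbb L^m=\{(y_0,y)\in\mathbb R\times\mathbb R^{m-1}:|y|_2\le y_0\}$ equals its dual cone.

The assumptions on (UP) are as follows.

- $C$ is a closed convex subset of a reflexive Banach space $X$, and $\mathcal U$ is a nonempty convex subset of a Banach space.
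- Each $f(\cdot,u)$ is proper, lower semicontinuous and convex, and each $f(x,\cdot)$ is concave.
- Each $g(\cdot,v)$ with $v\in\mathbb B$ is continuous and $K$-convex, and each $g(x,\cdot):Z\to\mathbb R^m$ is affine.

Put $F=\sup_uf(\cdot,u)$. A *robust optimal solution* is a minimizer $a$ of (RP) with $F(a)<+\infty$.

**Definition 2.1.** An *$(N,\kappa)$-certificate* for $a$ consists of sequences $u_n\in\mathcal U$, $\mu_{n,i}\in K^*$, $w_{n,i}\in\kappa\mathbb B$ $(i\in[N])$, $x_n^*\in X^*$ and $\varepsilon_n\ge0$ such that $\|x_n^*\|\to0$, $\varepsilon_n\to0$ and

$$f(x,u_n)+\sum_{i=1}^N\langle\mu_{n,i},g(x,w_{n,i})\rangle\ge F(a)+\langle x_n^*,x-a\rangle-\varepsilon_n\qquad\forall x\in C. \tag{2.1}$$

Let $s_Z(K,\kappa)$ be the least $N\ge1$ such that every robust optimal solution of every problem with the given $K$ and $Z$ has an $(N,\kappa)$-certificate. We write $s_{\rm box}$ when $Z=\ell_\infty$, and $s_{\rm mat}$ when $Z$ is the space of bounded operators on real $\ell_2$.

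A certificate proves that $F(x)\ge F(a)$ for every $x\in C$ that satisfies the constraint on $\kappa\mathbb B$. For $\kappa=1$ it therefore proves robust optimality of a feasible point $a$.

We use two known theorems. The first is a special case of [20, Theorem 3.2].

**Theorem 2.1.** [20] *Let $\omega$ range over a convex subset of a Banach space. Let $\phi_\omega$ be proper lower semicontinuous convex functions on a reflexive Banach space, concave in $\omega$. If $a$ minimizes $\sup_\omega\phi_\omega$ with finite value, then there are $\omega_n$, $\varepsilon_n\to0$ and $x_n^*\in\partial_{\varepsilon_n}\phi_{\omega_n}(a)$ such that $\|x_n^*\|\to0$ and $\phi_{\omega_n}(a)\to\sup_\omega\phi_\omega(a)$.*

**Theorem 2.2.** [18, Theorem 1] *For finitely many $\lambda_j\in\mathbb R^m$ and $0<\delta\le1$, there are weights $t_j\ge0$, at most $O(m/\delta^2)$ of them nonzero, such that*

$$(1-\delta)\sum_j|\langle\lambda_j,y\rangle|\le\sum_jt_j|\langle\lambda_j,y\rangle|\le(1+\delta)\sum_j|\langle\lambda_j,y\rangle|\qquad\forall y\in\mathbb R^m.$$

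The next two facts are standard. We include their short proofs.

**Lemma 2.1.** *For every finite simple graph there are real symmetric orthogonal matrices $G_p$, indexed by the vertices, with the following properties.*

(i) *$G_p$ and $G_q$ anticommute if $p,q$ are adjacent, and commute otherwise.*

(ii) *Every nonempty product of distinct $G_p$ has trace zero.*

(iii) *A group acting on the graph has an orthogonal representation $\pi$ with $\pi(h)G_p\pi(h)^{-1}=G_{hp}$.*

*In particular, the normalized trace of a word in the $G_p$ depends on the graph only through the subgraph induced on its letters.*

*Proof.* The real algebra defined by (i) and $G_p^2=1$ is a twisted group algebra of a power of $\mathbb Z_2$. The ordered products of distinct generators form a basis of it, which we declare orthonormal. Left multiplications by generators and automorphisms of the graph act on this basis by signed permutations. This gives (i) and (iii). Left multiplication by a nontrivial monomial has zero diagonal, which gives (ii). The last assertion follows by sorting the word. □

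**Lemma 2.2.** *For $y\in\mathbb R^b$ and independent uniform signs $\epsilon_j$,*

$$\mathbb E\Big|\sum_j\epsilon_jy_j\Big|\le\frac{323}{324}|y|_2+\frac1{324}|y|_\infty.$$

*Proof.* Assume $|y|_2=1$, and put $S=\sum\epsilon_jy_j$ and $R=S^2-1$. Then $\mathbb ER^2=2(1-\sum y_j^4)\ge2(1-|y|_\infty)$. Bonami's inequality $\mathbb ER^4\le81(\mathbb ER^2)^2$ for polynomials of degree two [15, Chapter 9], together with Hölder's inequality, gives $\mathbb ER^2\le81(\mathbb E|R|)^2$. Finally,

$$(\mathbb E|R|)^2\le\mathbb E(|S|+1)^2\,\mathbb E(|S|-1)^2\le8(1-\mathbb E|S|).$$

Hence $1-|y|_\infty\le324(1-\mathbb E|S|)$. □

## 3. Sequential optimality conditions with finitely many scenarios

The first lemma reduces upper bounds to an algebraic identity. The second is the source of all our lower bounds on $s_{\rm mat}$.

**Lemma 3.1.** *Suppose that for every finite family $(\lambda_j,v_j)$ in $K^*\times\mathbb B$ there are $N$ pairs $(\mu_i,w_i)$ in $K^*\times\kappa\mathbb B$ with*

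$$\sum_j\lambda_j\otimes(1,v_j)=\sum_{i=1}^N\mu_i\otimes(1,w_i). \tag{3.1}$$

*Then $s_Z(K,\kappa)\le N$.*

*Proof.* The tensors $\rho$ on the left of (3.1) form a convex cone in $(\mathbb R\times Z)^m$. Since $g(x,\cdot)$ is affine, $g_\rho(x):=\sum_j\langle\lambda_j,g(x,v_j)\rangle$ depends only on $\rho$, and does so linearly. Put $\phi_{(u,\rho)}=f(\cdot,u)+\delta_C+g_\rho$, where $\delta_C$ is the indicator function of $C$. The supremum of these functions is $F$ on the feasible set of (RP) and $+\infty$ elsewhere. Apply Theorem 2.1 and rewrite each $\rho_n$ by (3.1). This gives (2.1). □

**Lemma 3.2.** *Let $K$ have nonempty interior and let $s_{\rm mat}(K,\kappa)\le N$. Let $(\lambda_z)_{z\in\Omega}$ be a finite family in $K^*$, and let $\mathcal T$ be a finite set of linear maps from $\mathbb R^m$ to spaces of real square matrices. Then there are $\mu_1,\dots,\mu_N\in K^*$ such that*

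$$\sum_i\mu_i=\mathbb E_z\lambda_z,\qquad\mathbb E_z\|T\lambda_z\|_1\le\kappa\sum_i\|T\mu_i\|_1\quad\forall T\in\mathcal T. \tag{3.2}$$

*Proof.* Let $\mathcal M$ be the space of block diagonal matrices with one block for each $T\in\mathcal T$, and let $Q:Z\to\mathcal M$ be the compression to these blocks. It maps $\mathbb B$ onto the unit ball of $\mathcal M$. By polar decomposition, choose $v_z\in\mathcal M$ with orthogonal blocks $v_{z,T}$ such that $\tau(v_{z,T}^*T\lambda_z)=\|T\lambda_z\|_1$.

Let $C=X$ be the finite-dimensional space of affine maps $x:\mathcal M\to\mathbb R^m$, and put

$$g(x,v)=x(Qv),\qquad f(x)=-\mathbb E_z\langle\lambda_z,x(v_z)\rangle.$$

Then $a=0$ is a robust optimal solution. The left side of (2.1) is linear in $x$, so it equals $\langle x_n^*,x\rangle$. Therefore

$$\sum_i\mu_{n,i}\otimes(1,Qw_{n,i})\longrightarrow\mathbb E_z\,\lambda_z\otimes(1,v_z).$$

Pairing $\sum_i\mu_{n,i}$ with an interior point of $K$ shows that the multipliers are bounded. Along a subsequence we obtain $\sum_i\mu_i\otimes(1,w_i)=\mathbb E_z\lambda_z\otimes(1,v_z)$, with $\mu_i\in K^*$ and $w_i\in\mathcal M$ of norm at most $\kappa$. The first component of this identity is the equality in (3.2). Applying the bilinear form $(\lambda,v)\mapsto\tau(v_T^*T\lambda)$ to the second gives the inequality. □

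We next record that the number of scenarios is finite for $\kappa>1$, and linear in $m$ for the box.

**Theorem 3.1.** *Let $K\subseteq\mathbb R^m$ be a closed convex cone and $0<\varepsilon\le1$. Then*

(i) *$s_Z(K,1+\varepsilon)\le(12m/\varepsilon)^m$ for every Banach space $Z$;*

(ii) *$s_{\rm box}(K,1+\varepsilon)=O(m/\varepsilon^2)$, with an absolute constant.*

*Proof.* We verify (3.1), assuming that all $\lambda_j\ne0$. The zonotope $D=\sum_j[-\lambda_j,\lambda_j]$ has support function $\sum_j|\langle\lambda_j,\cdot\rangle|$. In each part, $D'$ denotes the zonotope of the new multipliers.

(i) Give the span of $D$ the norm $|\cdot|_D$ with unit ball $D$. Expansion in an Auerbach basis gives $\sum_j|\lambda_j|_D\le m$. Partition the unit sphere into at most $(12m/\varepsilon)^m$ cells of diameter at most $\varepsilon/(2m)$. Let $\mu_i$ be the sum of the $\lambda_j$ whose directions lie in cell $i$. For these $j$ write $\lambda_j=\theta_j\mu_i+r_j$, where the $\theta_j$ are proportional to $|\lambda_j|_D$ and sum to one over the cell.

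Then $\sum_j|r_j|_D\le\varepsilon/2$, and comparison of support functions gives $D\subseteq2D'$. Hence $r_j=\sum_ic_{ij}\mu_i$ with $|c_{ij}|\le2|r_j|_D$. Take $w_i=\sum_{j\text{ in cell }i}\theta_jv_j+\sum_jc_{ij}v_j$.

(ii) Apply Theorem 2.2 with $\delta=\varepsilon/3$, and put $\mu_j=t_j\lambda_j/(1+\delta)$. Then $D\subseteq(1+\varepsilon)D'$. Working coordinate by coordinate in $\ell_\infty$, we find $w_j\in(1+\varepsilon)\mathbb B$ with $\sum\lambda_j\otimes v_j=\sum\mu_j\otimes w_j$. The upper inequality of Theorem 2.2, for $y\in K$, shows that $\sum\lambda_j-\sum\mu_j\in K^*$. Attach this remaining multiplier to the scenario $0$. □

For the second-order cone, a polynomial bound holds under matrix uncertainty once the enlargement is large enough. The proof uses the truncation argument of Haagerup and Musat [9].

**Theorem 3.2.** *For every $m\ge2$, $s_{\rm mat}(\mathbb L^m,1+\sqrt3)\le8m^2$.*

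*Proof.* We verify (3.1). If $\sum\lambda_j$ lies on the boundary of the cone, all $\lambda_j$ lie on one ray, and one scenario suffices. Otherwise an automorphism of the cone lets us assume that $\sum\lambda_j=(1,0)$. Then $\lambda_j=p_j(1,y_j)$, where $p$ is a probability vector, $|y_j|_2\le1$ and $\sum p_jy_j=0$.

After a rotation, the covariance matrix of the $y_j$ is diagonal, with entries $q_k^2$ and $\sum q_k^2\le1$. Put $\bar v=\sum p_jv_j$ and $\zeta_k=q_k^{-1}\sum_jp_jy_{jk}v_j$, with $\zeta_k=0$ if $q_k=0$. By Bessel's inequality,

$$\rho(\zeta):=\max\Big\{\Big\|\sum\zeta_k^*\zeta_k\Big\|,\Big\|\sum\zeta_k\zeta_k^*\Big\|\Big\}^{1/2}\le1.$$

Take four-wise independent uniform signs $\epsilon=(\epsilon_k)_{k<m}$, with a law symmetric under $\epsilon\mapsto-\epsilon$, on at most $8m^2$ equally likely points. For instance, take $\epsilon_k=\pm(-1)^{\operatorname{Tr}(\xi k+\xi'k^3)}$, where the $k$ are distinct nonzero elements of a binary field of size at most $2m$, and $\xi$, $\xi'$ and the common sign are uniform [1].

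Let $\zeta$ be any tuple with $\rho=\rho(\zeta)>0$, and put $M=\sum\epsilon_k\zeta_k$. Using $h^2+h^{*2}\le h^*h+hh^*$ with $h=\zeta_k^*\zeta_l$, we get

$$\mathbb E(M^*M)^2\le\Big(\sum_k\zeta_k^*\zeta_k\Big)^2+2\sum_{k,l}\zeta_k^*\zeta_l\zeta_l^*\zeta_k\le3\rho^4I,$$

and likewise for $MM^*$. Obtain $M'$ from the polar decomposition of $M$ by truncating $|M|$ at $\theta=\sqrt3\rho/2$, and put $R=M-M'$. Since $(s-\theta)_+\le s^2/(4\theta)$, both $\mathbb ER^*R$ and $\mathbb ERR^*$ are at most $\rho^2I/4$. By Bessel's inequality, the residual tuple $\zeta_k'=\zeta_k-\mathbb E\epsilon_kM'=\mathbb E\epsilon_kR$ satisfies $\rho(\zeta')\le\rho/2$.

Start from our tuple, repeat this step on the residuals, and sum the truncations. This gives an odd operator-valued function $w(\epsilon)$ with $\|w\|\le\sqrt3$ and $\mathbb E\epsilon_kw=\zeta_k$. Consequently,

$$\sum_j\lambda_j\otimes(1,v_j)=\mathbb E\,\big(1,(q_k\epsilon_k)_k\big)\otimes\big(1,\bar v+w(\epsilon)\big),$$

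which is (3.1). □

**Example 3.1.** One scenario does not suffice in general. Minimize $x_1+x_2$ on $\mathbb R^2$ subject to $g(x,v)=(v-x_1,-v-x_2)\in-\mathbb R^2_+$ for all $v\in[-1,1]$. The solution is $a=(1,1)$. The conditions of [20, Theorem 4.4] would force $x_n\to a$, $\lambda_n\to(1,1)$ and $\langle\lambda_n,g(x_n,v_n)\rangle\to0$. But the first two limits make the third equal to $-2$. That theorem therefore needs an additional hypothesis, because its perturbation function need not be concave in $v$. Theorem 2.1 is not affected.

## 4. Lower bounds for cone constraints under matrix uncertainty

We construct many sparse vectors on which a trace norm can be made small or large at will. A single multiplier will be sensitive to only boundedly many of these choices.

**Definition 4.1.** Let $d\in\mathbb N$, $0<\alpha<\beta$, and let $\psi$ be a nondecreasing function. A *test system* with parameters $(d,\alpha,\beta,\psi)$ consists of a finite family $(\lambda_z)_{z\in\Omega}$ in $\{0,1\}^m$, each vector having $d$ ones, and linear maps $T_\sigma$ from $\mathbb R^m$ to real square matrices, one for each $\sigma:\Omega\to\{0,1\}$. We require the following, with $T_\sigma$ extended linearly to $\mathbb C^m$.

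(T1) $\|T_\sigma\lambda_z\|_1$ equals $\alpha$ if $\sigma(z)=0$, and $\beta$ if $\sigma(z)=1$.

(T2) $\|T_\sigma\mu\|_1\le2|\mu|_2$ for all $\mu\in\mathbb C^m$.

(T3) For each $H\subseteq[m]$ there is a set $J(H)\subseteq\Omega$ with $|J(H)|\le\psi(|H|)$ such that $\|T_\sigma\mu\|_1=\|T_0\mu\|_1$ whenever $\mu\in\mathbb C^m$ is supported in $H$ and $\sigma$ vanishes on $J(H)$.

Here $T_0$ corresponds to $\sigma\equiv0$.

**Lemma 4.1.** *Consider a test system and let $1\le\kappa<\beta/\alpha$. Suppose that $\mu_1,\dots,\mu_N\in\mathbb C^m$ satisfy*

$$\sum_i|\mu_i|_1\le d,\qquad\sum_i\|T_0\mu_i\|_1\le\alpha,\qquad\mathbb E_z\|T_\sigma\lambda_z\|_1\le\kappa\sum_i\|T_\sigma\mu_i\|_1\quad\forall\sigma. \tag{4.1}$$

*Then $N\ge c|\Omega|$, where $c>0$ depends only on $\kappa$ and the parameters.*

*Proof.* Put $\delta=(\beta-\kappa\alpha)/2$ and choose an integer $h$ with $4\kappa d/\sqrt h\le\delta$. Let $H_i$ index the $h$ largest coordinates of $\mu_i$ in modulus, or all coordinates if $m\le h$. The part of $\mu_i$ outside $H_i$ has Euclidean norm at most $|\mu_i|_1/\sqrt h$.

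Let $\sigma$ be $0$ on $J=\bigcup_iJ(H_i)$ and $1$ elsewhere. By (T2) and (T3),

$$\|T_\sigma\mu_i\|_1\le\|T_0\mu_i\|_1+4|\mu_i|_1/\sqrt h.$$

Now (T1) and (4.1) give $\beta(1-|J|/|\Omega|)\le\kappa\alpha+\delta=\beta-\delta$. Hence $N\psi(h)\ge|J|\ge\delta|\Omega|/\beta$. □

In the next two lemmas the parameters do not depend on $b$. The first construction makes $\beta/\alpha$ large. The second makes $|\Omega|$ a high power of $m$.

**Lemma 4.2.** *Let $r,b\ge1$ and $d=2^r$. There is a test system with $m=db^{d-1}$, $|\Omega|=b^d$, $\alpha=1$, $\beta=\sqrt d$ and $\psi(h)=rh^2$.*

*Proof.* Let $\Omega$ be the set of functions $z:\{0,1\}^r\to[b]$. For $s\in[r]$ and $i\in\{0,1\}$, let $z^{s,i}$ be the restriction of $z$ to the half-cube on which the $s$-th coordinate equals $i$. The pair $(z^{s,0},z^{s,1})$ determines $z$. On the other hand, for $y\in\{0,1\}^r$, the restrictions $z^{1,y_1},\dots,z^{r,y_r}$ determine exactly the restriction of $z$ to the cube without the point opposite to $y$. Call this restriction $z^y$.

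Index the coordinates of $\mathbb R^m$ by the $db^{d-1}$ possible pairs $(y,z^y)$, and put

$$\lambda_z=\sum_{y\in\{0,1\}^r}e_{(y,z^y)}.$$

Given $\sigma$, form the graph whose vertices are all possible triples $(s,i,z^{s,i})$. Join $(s,0,z^{s,0})$ to $(s,1,z^{s,1})$ when $\sigma(z)=1$, and add no other edges. With the matrices of Lemma 2.1, define

$$T_\sigma e_{(y,z^y)}=\prod_{s=1}^rG_{(s,y_s,z^{s,y_s})}.$$

These are distinct monomials, so they are orthonormal for $\|\cdot\|_2$. This gives (T2).

Summing over $y$, we obtain

$$T_\sigma\lambda_z=\prod_{s=1}^r\big(G_{(s,0,z^{s,0})}+G_{(s,1,z^{s,1})}\big).$$

If $\sigma(z)=1$, each factor is $\sqrt2$ times an orthogonal matrix, so the norm is $\sqrt d$. If $\sigma(z)=0$, the $2r$ matrices commute. By Lemma 2.1(ii), their joint distribution under $\tau$ is that of independent uniform signs, so the norm is $1$. This proves (T1).

Let $J(H)$ consist of those $z$ such that, for some $s$, both $(s,0,z^{s,0})$ and $(s,1,z^{s,1})$ occur in the monomials indexed by $H$. Then $|J(H)|\le r|H|^2$. If $\sigma$ vanishes on $J(H)$, the vertices occurring in these monomials span no edge. For $\mu$ supported in $H$, Lemma 2.1 then shows that $|T_\sigma\mu|^2$ and $|T_0\mu|^2$ have the same moments. This proves (T3). □

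**Lemma 4.3.** *Let $t,b\ge1$ and $L=4t+4$. There is a test system with $m=tb+1$, $|\Omega|=b^t$, $d=t+1$, $\psi(h)=h^t$ and*

$$\alpha=\frac2L\cot\frac\pi{2L},\qquad\beta=\frac2{L\sin(\pi/(2L))}.$$

*Proof.* Let $\Omega=[b]^t$ and $\lambda_z=(1,e_{z_1},\dots,e_{z_t})\in\mathbb R\times(\mathbb R^b)^t$. Let $\Gamma$ be the vector space over $\mathbb F_2$ with basis $\xi_{s,j}$, $s\in[t]$, $j\in[b]$. Identify $z$ with $\sum_s\xi_{s,z_s}$, and extend $\sigma$ by zero to $\Gamma$.

Apply Lemma 2.1 to obtain matrices $A_p,B_p$ $(p\in\Gamma)$ and $E_{s,j}$, where $A_p$ and $B_q$ anticommute exactly when $\sigma(p+q)=1$, and all other pairs commute. The group $\Gamma$ acts on this graph by translating $p$ and $q$ and fixing the vertices of the $E_{s,j}$. Put

$$S_{s,j}=E_{s,j}\,\pi(\xi_{s,j}),\qquad S_z=S_{1,z_1}\cdots S_{t,z_t}.$$

The $S_{s,j}$ are commuting orthogonal involutions, and $S_zA_0S_z=A_z$. Therefore

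$$(S_zA_0S_zB_0)^2=(A_zB_0)^2=(-1)^{\sigma(z)}I. \tag{4.2}$$

The left side is a word of length $L$. Each $S_{s,z_s}$ occurs four times, and the four remaining letters are $A_0$ or $B_0$.

For $\mu=(\mu_0,\mu^1,\dots,\mu^t)$ and $l\in\mathbb Z_L$, let $Y_l(\mu)=\sum_j\mu_j^sS_{s,j}$ if the $l$-th letter is $S_{s,z_s}$. Otherwise let $Y_l(\mu)$ be $\mu_0$ times that letter. This definition does not depend on $z$. With the matrix units $e_{l,l+1}$ of order $L$, set

$$Y(\mu)=\sum_{l\in\mathbb Z_L}e_{l,l+1}\otimes Y_l(\mu),\qquad T_\sigma\mu=\mu_0I-Y(\mu).$$

The matrix $U=Y(\lambda_z)$ is orthogonal, and $\tau(U^k)=0$ for $0<k<L$. By (4.2), $U^L=(-1)^{\sigma(z)}I$. Its eigenvalues are thus equidistributed on the $L$-th roots of $(-1)^{\sigma(z)}$, and

$$\|I-U\|_1=\frac2L\sum_{k=0}^{L-1}\sin\frac{\pi(k+\sigma(z)/2)}L.$$

This is (T1).

Next consider any word in $A_0$, $B_0$ and the $S_{s,j}$. If some $S_{s,j}$ occurs an odd number of times, the word changes the presence of $E_{s,j}$ in every basis monomial used in Lemma 2.1, so its trace is zero. In particular, the $S_{s,j}$ are orthonormal. Hence $\|T_\sigma\mu\|_2^2=|\mu_0|^2+(4/L)|\mu|_2^2$, which gives (T2).

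If every $S_{s,j}$ occurs an even number of times, move these letters to the right and cancel them. What remains is a word in matrices $A_p,B_q$ whose indices do not depend on $\sigma$ and lie in the span of the $\xi_{s,j}$ that occurred. Its normalized trace depends only on the restriction of $\sigma$ to this span. Comparing moments, we obtain (T3) with $J(H)=\{z:(s,z_s)\in H\ \forall s\}$. □

Fix $\kappa>1$. In Lemma 4.2 take the least $d=2^r>\kappa^2$. Then $\beta/\alpha>\kappa$ and $d/(d-1)\ge1+1/(2\kappa^2)$. In Lemma 4.3 take $t=\lfloor1/(4\sqrt{\kappa-1})\rfloor-1$, when this is positive. Then

$$\beta/\alpha=1/\cos(\pi/(2L))>1+L^{-2}\ge\kappa.$$

Given a large $m$, choose $b$ as large as possible and add zero coordinates. In view of (1.1), we have proved the following.

**Proposition 4.1.** *For each $\kappa>1$ and all sufficiently large $m$, there is a test system in $\mathbb R^m$ whose parameters depend only on $\kappa$, with $\beta/\alpha>\kappa$ and $|\Omega|\ge c(\kappa)m^{\gamma(\kappa)}$ for some $c(\kappa)>0$.*

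**Theorem 4.1.** *For each $\kappa>1$ there is $c(\kappa)>0$ such that, for every $m$, some polyhedral cone $K\subseteq\mathbb R^m$ satisfies*

$$s_{\rm mat}(K,\kappa)\ge c(\kappa)\,m^{\gamma(\kappa)}.$$

*Proof.* By decreasing $c(\kappa)$, we may assume that $m$ is large. Take the system of Proposition 4.1 and put $K=\{y:\langle\lambda_z,y\rangle\ge0\ \forall z\}$. This cone contains $\mathbb R_+^m$, and $K^*$ is generated by the $\lambda_z$.

Apply Lemma 3.2 with $N=s_{\rm mat}(K,\kappa)$ and $\mathcal T=\{T_\sigma\}$. Write $\mu_i=\sum_zc_{iz}\lambda_z$ with $c_{iz}\ge0$. Summing the coordinates in $\sum\mu_i=\mathbb E\lambda_z$ gives $\sum_{i,z}c_{iz}=1$. The first two conditions of (4.1) now follow from the triangle inequality, and the third is in (3.2). Lemma 4.1 completes the proof. □

For the second-order cone, the multipliers need not be combinations of the $\lambda_z$. We deal with this by adding a norm that penalizes departure from them.

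**Theorem 4.2.** *Let $t\ge1$, $m>t$ and $L=4t+4$. If $0<\varepsilon\le1/(3000L^2\ln L)$, then*

$$s_{\rm mat}(\mathbb L^m,1+\varepsilon)\ge\frac13\Big\lfloor\frac{m-1}t\Big\rfloor^t.$$

*Proof.* Take $b=\lfloor(m-1)/t\rfloor$ and the system of Lemma 4.3. All maps below ignore the surplus coordinates. The number $s_{\rm mat}$ is invariant under linear isomorphisms of the cone, so we may work with $K^*=\{(y_0,y):|y|_2\le\sqrt t\,y_0\}$. This cone contains every $\lambda_z$. Put

$$\Phi(\mu)=\frac1t\sum_{s=1}^t\mathbb E\Big|\sum_j\epsilon_j\mu_j^s\Big|,\qquad\eta=\frac1{648\ln L},\qquad\Psi_\sigma(\mu)=\Phi(\mu)+\eta\|T_\sigma\mu\|_1,$$

where the $\epsilon_j$ are independent uniform signs. The function $\Phi$ is the normalized trace norm of a diagonal matrix depending linearly on $\mu$, and $\Phi(\lambda_z)=1$.

For $\mu\in K^*$, choose $z(\mu)\in\Omega$ so that $z_s(\mu)$ indexes a coordinate of $\mu^s$ of largest modulus. We claim that

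$$\sigma(z(\mu))=0\quad\Longrightarrow\quad\Psi_\sigma(\mu)\le\mu_0\Big(1+\eta\alpha+\frac\eta{2L^2}\Big). \tag{4.3}$$

By homogeneity, assume $\mu_0=1$. Then $\sum_s|\mu^s|_2^2\le t$, so $\Delta:=1-t^{-1}\sum_s|\mu^s|_\infty\ge0$. Lemma 2.2 gives

$$\Phi(\mu)\le1-\Delta/324. \tag{4.4}$$

Let $z=z(\mu)$, $Y=Y(\mu)$ and $U=Y(1,\pm e_{z_1},\dots,\pm e_{z_t})$, where the signs are those of the $\mu^s_{z_s}$. Each sign occurs four times in (4.2), so the eigenvalues of $U$ are equidistributed on the $L$-th roots of unity. Orthonormality of the $S_{s,j}$ gives

$$\tau(Y^*Y)\le1,\qquad\tau(U^*Y)=1-\frac{4t}L\Delta.$$

Let $P=\max\{|I-U|,1/L\}$, in the sense of functional calculus. This changes only the zero eigenvalue of $|I-U|$, which has weight $1/L$. Hence

$$\tau(P)=\alpha+L^{-2},\qquad\tau(P^{-1}|I-U|^2)=\alpha.$$

Write $P^{-1}=\sum_{k=0}^{L-1}c_kU^{-k}$. The coefficients $c_k=\tau(P^{-1}U^k)$ are real, the last identity reads $2c_0-2c_1=\alpha$, and

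$$|c_1|\le c_0=1+\frac1L\sum_{k=1}^{L-1}\frac1{2\sin(\pi k/L)}\le1+\frac{1+\ln L}2\le2\ln L.$$

Both $U$ and $Y$ shift the $L$ blocks cyclically by one place. Thus $\tau(P^{-1}Y^*Y)=c_0\tau(Y^*Y)$ and $\tau(P^{-1}Y)=c_1\tau(U^*Y)$. It follows that

$$\tau(P^{-1}|I-Y|^2)=c_0\big(1+\tau(Y^*Y)\big)-2c_1\tau(U^*Y)\le\alpha+2c_0\Delta.$$

By the Cauchy–Schwarz inequality,

$$\|T_\sigma\mu\|_1\le\tfrac12\tau(P)+\tfrac12\tau(P^{-1}|I-Y|^2)\le\alpha+\frac1{2L^2}+2\Delta\ln L.$$

Multiply by $\eta$ and add (4.4). The terms in $\Delta$ cancel, and (4.3) follows.

Now suppose that $N=s_{\rm mat}(\mathbb L^m,1+\varepsilon)\le b^t/3$. Apply Lemma 3.2 to the maps $T_\sigma$ and the diagonal map defining $\Phi$. The zeroth coordinates of the resulting $\mu_i$ sum to one. Let $\sigma$ vanish exactly on the points $z(\mu_i)$. Then $\sigma=1$ on at least two thirds of $\Omega$. Since

$$\beta-\alpha=\frac2L\tan\frac\pi{4L}\ge\frac3{2L^2},$$

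relations (3.2) and (4.3) give

$$1+\eta\alpha+\frac\eta{L^2}\le\mathbb E_z\Psi_\sigma(\lambda_z)\le(1+\varepsilon)\sum_i\Psi_\sigma(\mu_i)\le(1+\varepsilon)\Big(1+\eta\alpha+\frac\eta{2L^2}\Big).$$

The last bracket is at most $2$, because $\alpha\le4/\pi$. Hence $\varepsilon\ge\eta/(4L^2)=1/(2592L^2\ln L)$, a contradiction. □

**Remark 4.1.** No polynomial in $m$ and $1/\varepsilon$ bounds $s_{\rm mat}(\mathbb L^m,1+\varepsilon)$. Taking $t=\lfloor(m-1)/2\rfloor$ shows that exponentially many scenarios are needed when $\varepsilon$ is a small multiple of $1/(m^2\ln m)$. The same lower bounds hold for the cone of positive semidefinite matrices of order $m$. Indeed, the arrow matrix expresses a constraint in $\mathbb L^m$ as such a matrix inequality, and its adjoint sends semidefinite multipliers into $\mathbb L^m$.

**Remark 4.2.** Every problem used in these proofs is finite-dimensional, but the order of the uncertain matrix grows very quickly with $m$. Some growth is unavoidable: for matrices of order $k$, Carathéodory's theorem and Lemma 3.1 give $m(k^2+1)$ scenarios with $\kappa=1$. We do not know whether $s_{\rm mat}(K,\kappa)$ is bounded by a polynomial in $m$ for each fixed $\kappa>1$, and we do not claim that the exponent (1.1) is optimal.

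## 5. Embeddings of subspaces of $\ell_1$ and of the trace class

Let $\mathcal F$ be a subspace of complex $\ell_1$. A linear map $\iota:\mathcal F\to\ell_1^N$ acts entrywise on matrix-valued sequences $\varphi$ whose entries lie in $\mathcal F$. We call $\iota$ a *complete $\kappa$-embedding* if

$$\sum_{i=1}^N\|(\iota\varphi)(i)\|_1\le\sum_z\|\varphi(z)\|_1\le\kappa\sum_{i=1}^N\|(\iota\varphi)(i)\|_1 \tag{5.1}$$

for all such $\varphi$, of every order. Up to scaling, this is the usual notion of an embedding with completely bounded distortion at most $\kappa$, for the natural operator space structure of $\ell_1$ [16].

For real scalar-valued $\varphi$ and fixed $\kappa>1$, a subspace of dimension $m$ needs only $N=O(m\log m)$ by [21], and $N=O(m)$ by [18]. Part (i) below shows that neither bound survives for matrices. Part (ii) complements the exponential lower bound of [17], which concerns distortions tending to $1$ with the dimension.

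**Theorem 5.1.** *For each $\kappa>1$ there is $c(\kappa)>0$ such that the following hold for every $m$.*

(i) *Some subspace of $\ell_1$ of dimension at most $m$ has no complete $\kappa$-embedding into $\ell_1^N$ unless $N\ge c(\kappa)m^{\gamma(\kappa)}$.*

(ii) *Some space of matrices of dimension at most $m$, with the trace norm, has no linear embedding of distortion at most $\kappa$ into the matrices of order $k$ with the trace norm unless $k^2\ge c(\kappa)m^{\gamma(\kappa)-1}$.*

*Proof.* Assume that $m$ is large and take the system of Proposition 4.1.

(i) Let $\mathcal F\subseteq\ell_1(\Omega)$ be spanned by the functions $\varphi_j(z)=\lambda_z(j)/|\Omega|$, $j\in[m]$. Given $\iota$, define $\mu_i\in\mathbb C^m$ by $\mu_i(j)=(\iota\varphi_j)(i)$. For any linear matrix-valued map $T$, applying (5.1) to $\varphi=\sum_j\varphi_jTe_j$ gives

$$\sum_i\|T\mu_i\|_1\le\mathbb E_z\|T\lambda_z\|_1\le\kappa\sum_i\|T\mu_i\|_1.$$

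The choices $T=\operatorname{diag}$, $T_0$ and $T_\sigma$ give (4.1), and Lemma 4.1 applies.

(ii) Suppose that the range of every $T_\sigma$ embeds into the matrices of order $k$. Then there are linear maps $T'_\sigma$ into those matrices with $\|T_\sigma\mu\|_1\le\|T'_\sigma\mu\|_1\le\kappa\|T_\sigma\mu\|_1$. Give such maps the norm $\max_j\|Te_j\|_1$. By (T2), the $T'_\sigma$ lie in a ball of radius $2\kappa$. By (T1), their mutual distances are at least $(\beta-\kappa\alpha)/d$. Comparison of volumes in real dimension at most $2mk^2$ yields

$$2^{|\Omega|}\le\Big(1+\frac{4\kappa d}{\beta-\kappa\alpha}\Big)^{2mk^2},$$

which proves the claim. □

We end with the smallest case of the construction, where the order of growth is determined exactly.

**Example 5.1.** Let $K=\{(y,y')\in\mathbb R^b\times\mathbb R^b:y_i+y'_j\ge0\ \forall i,j\}$ and fix $1<\kappa<\sqrt2$. This is the cone obtained from Lemma 4.2 with $r=1$. The proof of Theorem 4.1 gives $s_{\rm mat}(K,\kappa)\ge c(\kappa)b^2$. Conversely, $b^2$ scenarios suffice: in (3.1), expand each multiplier in the $b^2$ generators of $K^*$ and average the scenarios attached to each generator. Thus $s_{\rm mat}(K,\kappa)$ has order $b^2$, whereas $s_{\rm box}(K,\kappa)=O(b)$ by Theorem 3.1.
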